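# An exact value and an algorithmic framework for teaching multiple opponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent that commits to a strategy in a repeated game can teach a single opponent to accept the agent's favorite individually rational outcome. Powers, Shoham and Vu asked how teaching extends to several opponents, who can also reward and punish one another. We determine the long-run value of teaching in every finite game, against opponents who may collude but never settle for less than they can secure. The value is an iterated convex envelope of the maxmin values of the stage-game coalitions that contain the teacher. No strategy of any length exceeds it, and a modular algorithm approaches it.

The same number is the best guarantee against learners that are safe at every position. It is also the limit of the teacher's payoff in the worst approximate equilibrium when she monitors play only rarely. The first iterate is the exact value against learners that are only safe overall. Already with two opponents the iteration can require infinitely many steps, and can climb from the teacher's lowest payoff to her highest.

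## 1 Introduction

An agent in a repeated game does more than adapt to the other agents. Its behavior also determines what they have reason to learn. Powers, Shoham and Vu [18] made this *teaching* one of the building blocks of their approach to multi-agent learning. Their teaching module works only for two players, and they left open whether there is a principled version for several opponents.

Our setting is theirs: a known finite game, played repeatedly, with average rewards. One player, the teacher, commits to a strategy. With one opponent her problem is well understood. She proposes an outcome that pays him more than his security value and punishes him if he declines. With several opponents this fails, because the others can punish him for accepting or pay him to decline.

Consider the Rivals game of Figure 1. In each round the teacher names one of two opponents as her favorite. Simultaneously, each opponent chooses whether to *comply* or *refuse*, and whether to *keep* or *give*. The teacher earns 1 if the favorite complies and 0 otherwise.

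| Favorite's choice | Rival keeps | Rival gives |
|---|---|---|
| Comply (keep or give) | $1/2$ | $1$ |
| Refuse and keep | $0$ | $1$ |
| Refuse and give | $-1$ | $0$ |

*Figure 1: The Rivals game. Entries are the favorite's payoff. His rival receives its negative.*

A favorite who complies is sure of $1/2$, so it seems that the teacher can buy compliance. But the rival can match this offer with gifts, at no further cost to himself. We will see that if each opponent checks only that his overall reward is adequate, the two can hold the teacher to 0. If each checks this at every position, she can earn almost 1 by repeatedly changing sides.

We solve the general problem in two steps. After describing the environment and earlier work in Sections 2 and 3, we define in Section 4 a number $w$ from the stage game alone and state that it is the value of teaching. In Section 5 we give an algorithm that attains $w$ and show that nothing does better. Sections 6 and 7 apply the result to learning opponents and to equilibrium opponents. Section 8 lists what remains open.

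## 2 The environment

The teacher is player 0 and the opponents are $N=\{1,\dots,n\}$. Player $i$ has a finite action set $A_i$ and a payoff function $u_i$ with values in $[0,1]$, extended multilinearly to mixed actions. We write $u=(u_1,\dots,u_n)$ for the opponents' payoffs and $|\cdot|$ for the $\ell_1$ norm. Inequalities between vectors are coordinatewise.

**Definition 1.** A *lesson* of length $T$ is a finite rooted tree with two kinds of internal nodes.

- At a *play node* one round is played. The teacher uses a specified mixed action, and the children correspond to the action profiles.
- At a *chance node* a public lottery selects a child.

Every path from the root to a leaf contains $T$ play nodes.

By Kuhn's theorem this covers every $T$-round strategy of the teacher, including those with private memory and public announcements from a finite alphabet. Announcements are only a convenience (Remark 2).

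A lesson is *$\xi$-audited*, for $\xi\in(0,1]$, if two conditions hold. Each round is followed by a public coin that declares an audit with probability $\xi$. After an unaudited round, the rest of the lesson does not depend on the opponents' actions in that round. Perfect monitoring is the case $\xi=1$. The opponents always observe everything.

As in [18], the opponents may correlate their actions. A *plan* assigns to each play node a distribution over their joint actions. The distributions over leaves induced by plans form a polytope. Any behavior of the opponents, with any private signals, induces a distribution in this polytope.

Let $R_i$ be player $i$'s total reward, and let $R=(R_1,\dots,R_n)$. The *security value* $s_i(h)$ is the largest expected $R_i$ that opponent $i$ can guarantee from node $h$ against the other opponents, given the lesson. It includes rewards already received.

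Security values are computed by backward induction, averaging at chance nodes and solving a matrix game at play nodes. This gives $i$ a *security strategy* and gives the others a correlated *punishment strategy*, both optimal from every node. We write $s=(s_1,\dots,s_n)$.

## 3 Previous work on teaching

The Godfather strategy of Littman and Stone [15] offers one opponent a target outcome backed by a threat. Powers, Shoham and Vu [18] use a stochastic version. Zuo and Tang [22] and Collina, Arunachaleswaran and Kearns [6] obtain optimal or nearly optimal two-player commitments from a linear program. The same benchmark appears in the theory of reputation [5].

Ghosh [12] showed that reputation bounds weaken with several long-lived opponents, who can discipline one another. Coniglio, Gatti and Marchesi [8] study the followers' worst equilibrium in one-shot games, and Li, Zhang and Zhu [14] study a robust formulation of the leader's problem. We know of no earlier exact characterization for general repeated games with several far-sighted opponents.

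Another line of work exploits learners that have no regret in the stage game [11, 10, 7], or steers them with payments [20]. Such regret ignores the effect of a player's action on future play. This effect is what Godfather relies on, and it is also what lets opponents collude.

Our proofs use several known ideas. Convexifying a one-shot value comes from Aumann and Maschler [3], and our alternation of two envelopes resembles the construction of Mertens and Zamir [17]. Accumulating multipliers on participation constraints is the method of Marcet and Marimon [16].

We keep promises by approachability [4], implemented with online gradient descent [21, 1]. Approachability by independently mixing players is studied in [7]. Charging players for their effects one at a time appears in dynamic mechanism design [9, 2]. Irreversible moves made with small probability are familiar from absorbing games [13].

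## 4 The Value of Teaching

We assume only that no opponent accepts less than he could secure.

**Definition 2.** A plan is *individually rational* (IR) if $\mathbb E[R_i\mid h]\ge s_i(h)$ for every $i\in N$ and every node $h$ reached with positive probability. It is *initially IR* if this holds at the root. It is *$\epsilon$-IR* if
$$\mathbb E[s_i(\tau)-R_i]\le\epsilon T$$
for every $i$ and every stopping rule $\tau$. A stopping rule selects one node on each path, possibly the leaf, without looking ahead.

IR is the same as 0-IR. IR plans exist, since all opponents can play their security strategies.

Let $W_T$ be the supremum, over lessons of length $T$, of the minimum of $\mathbb E R_0/T$ over IR plans. Define $W_T^{\rm init}$ in the same way using initially IR plans.

We now turn to the stage game. For $J\subseteq N$ and $\theta\in\mathbb R^n$, let
$$V_J(\theta)=\max_{x_0,\,(x_i)_{i\in J}}\ \min_{a_{N\setminus J}}\ (u_0-\theta\cdot u)(x_0,x_J,a_{N\setminus J}),$$
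where the teacher and the members of $J$ mix independently. For a *ceiling* $\mu\ge0$ and a vector $\theta\le\mu$, put
$$U(\mu,\theta)=V_{\{i:\ \theta_i<\mu_i\}}(\theta).$$
Thus an opponent acts as the teacher's ally exactly when his coordinate is below the ceiling.

For a function $f$ on $\{\theta:\theta\le\mu\}$, let $\operatorname{vex}f$ be the largest convex function below $f$ on that set.

**Definition 3 (Teaching Value).** Set $H_0=-\infty$. For $k\ge1$, define
$$C_k(\mu,\cdot)=\operatorname{vex}\max\{U(\mu,\cdot),H_{k-1}(\mu,\cdot)\},\qquad H_k(\mu,\theta)=\sup_{\mu'\ge\mu}C_k(\mu',\theta).$$
Let $w_k=H_k(0,0)$. The *teaching value* is $w=\lim_k w_k$.

The function $V_J$ increases with $J$, the function $V_N$ is convex, and $-|\mu|\le U\le V_N$. Hence $C_k$ and $H_k$ are finite and convex in $\theta$, and
$$C_k\le H_k\le C_{k+1}\le V_N.\tag{1}$$
In particular the limit exists.

One can read the definition as a game. The teacher raises the ceiling. The opponents move $\theta$ by mean-preserving lotteries, and they take an ally from her whenever his coordinate reaches the ceiling. She may then raise it again.

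**Theorem 1.** *In every finite game:*

*(a) $W_T\le w$ for every $T$, and $W_T\to w$.*

*(b) $W_T^{\rm init}\le w_1$ for every $T$, and $W_T^{\rm init}\to w_1$.*

*(c) For every $\gamma>0$ there is $\epsilon>0$ with the following property. For every $\xi\in(0,1]$ and all sufficiently large $T$, some $\xi$-audited lesson earns at least $w-\gamma$ per round against every $\epsilon$-IR plan.*

With one opponent the formula reduces to the Godfather value.

**Remark 1.** Let $n=1$, and suppose some outcome pays the opponent more than his stage security value $\underline v$. Then
$$w_1=w=\max\{v_0:(v_0,v_1)\text{ is feasible and }v_1\ge\underline v\}.$$
Individual rationality gives the upper bound. For the lower bound, take a feasible $v$ with $v_1>\underline v$. The line $v_0-\theta v_1$ lies below $V_{\{1\}}$. For large $\mu$, its value at $\mu$ is at most $-\mu\underline v\le V_\emptyset(\mu)$. Hence $w_1\ge v_0$, and such points $v$ are dense in the set above.

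With two opponents the whole iteration is needed. Positive affine rescaling of an opponent's payoff does not change $w_k$, so the theory applies to Figure 1.

**Proposition 2.** *In the Rivals game, $w_k=1-3^{1-k}$. In particular $w_1=0$, $w=1$, and $w_k<w$ for every $k$.*

The proof is in Appendix C.

## 5 Algorithmic Framework

### 5.1 Algorithm Description

The teacher must make offers that each opponent can collect whatever the others do, while earning enough when they are declined. The algorithm uses five building blocks.

- **Promise**: Choose an affine function supporting $C_k$. Its slopes determine the rewards promised to the opponents.
- **Reweight**: Maintain a weight for each opponent, raising it when his account falls behind the promise.
- **Recruit**: Play the teacher's part of the maxmin strategy of the coalition formed by her and the opponents with positive weight.
- **Charge**: Adjust each recruit's account by the effect of his departure from that strategy. The charge has mean zero if he follows it.
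- **Switch**: When the recruits cannot deliver enough, move with small probability to a lesson of level $k-1$, which makes new promises.

Appendix A gives the full specification.

### 5.2 Formal Properties

A *weighting* $d$ of a lesson $\sigma$ assigns a vector $d(h)\in\mathbb R^n_+$ to each node. Its *depth* is the largest number of nodes with $d(h)\ne0$ on a path. Its *size* is the largest value of $\sum_h|d(h)|$ along a path. Define
$$\Lambda(\sigma,d;\mu)=\min_{\text{plans}}\ \mathbb E\Big[R_0-\mu\cdot R+\sum_{h\text{ visited}}d(h)\cdot(s(h)-R)\Big],$$
$$S(\sigma,d;\mu,\theta)=\Lambda(\sigma,d;\mu)+(\mu-\theta)\cdot s(\mathrm{root}).$$

Evaluating the first expression at an IR plan shows that
$$\Lambda(\sigma,d;\mu)\le T.\tag{2}$$
If $d^+$ is obtained from $d$ by adding $\mu'-\mu\ge0$ at the root, then
$$S(\sigma,d^+;\mu,\theta)=S(\sigma,d;\mu',\theta).\tag{3}$$
So raising the ceiling corresponds to invoking individual rationality at the current node.

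Theorem 1 follows from three lemmas, proved in Appendix B.

**Lemma 1.** *Fix a lesson $\sigma$ of length $T$.*

*(i) The minimum of $\mathbb E R_0$ over IR plans equals the maximum of $\Lambda(\sigma,d;0)$ over weightings supported on play nodes. The same holds for initially IR plans and weightings supported on the root.*

*(ii) If $d$ has size at most $K$, every $\epsilon$-IR plan satisfies $\mathbb E R_0\ge\Lambda(\sigma,d;0)-nK\epsilon T$.*

**Lemma 2.** *If $\sigma$ has length $T$ and $d$ has depth at most $k$, then $S(\sigma,d;\mu,\theta)\le T\,C_{k+1}(\mu,\theta)$ for all $\mu\ge0$ and $\theta\le\mu$.*

**Lemma 3.** *Given $k\ge1$, $\mu\ge0$, $\theta\le\mu$ and $\gamma>0$, there is a $K$ such that for every $\xi\in(0,1]$ there is a $B$ with the following property. For every $T$, some $\xi$-audited lesson $\sigma$ of length $T$ has a weighting $d$ of depth at most $k$ and size at most $K$ with*
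$$S(\sigma,d;\mu,\theta)\ge T\,(H_k(\mu,\theta)-\gamma)-B.$$
*For $k=1$ the weighting is supported on the root.*

*Proof of Theorem 1.* The point 0 is extreme in $\{\theta\le0\}$, so convexification does not change values there. Thus $U(0,0)=C_1(0,0)\le w_k$, and for $k\ge1$,
$$C_{k+1}(0,0)=\max\{U(0,0),w_k\}=w_k.$$
A weighting supported on play nodes has depth at most $T$. One supported on the root has depth at most 1. Lemmas 1(i) and 2 therefore give $W_T\le w_T\le w$ and $W_T^{\rm init}\le w_1$.

For (c), choose $k$ with $w_k\ge w-\gamma/4$. Apply Lemma 3 at $\mu=\theta=0$ with tolerance $\gamma/4$. Choose $\epsilon$ with $nK\epsilon\le\gamma/4$, which does not depend on $\xi$. Lemma 1(ii) gives the claim once $B/T\le\gamma/4$. This also proves convergence in (a).

Convergence in (b) follows from Lemma 3 with $k=1$ and Lemma 1(i). □

**Remark 2.** For $\xi=1$, the lessons of Lemma 3 have at most $k\lceil T^{2/3}\rceil$ nontrivial lotteries on a path, all binary. A teacher with at least two actions can replace each by an extra round in which she randomizes and ignores the opponents' actions, padding paths to a common length. Total rewards and security values change by $o(T)$. She can therefore approach $w$ without announcements.

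## 6 First Instantiation: Learning Opponents

Divide an infinitely repeated game into episodes. Before each episode the teacher announces a lesson from a finite list and plays it with fresh randomness. The opponents run arbitrary algorithms, possibly with shared randomness.

**Definition 4.** An algorithm for opponent $i$ is *safe* if the following holds almost surely, whatever the other opponents do. For every lesson used infinitely often and every node $h$ in it,
$$\liminf_{e\to\infty}\frac1e\sum_{l=1}^e\mathbf 1[\text{use }l\text{ visits }h]\,\big(R_i^{(l)}-s_i(h)\big)\ge0.$$
It is *initially safe* if this is required only at roots.

An algorithm with no external regret over episode strategies is initially safe. It is safe if it has no regret against any deviation of the form "on reaching $h$, switch to the security strategy."

Following [18], we also want protection when some opponents lie outside the target class. For $Y\subseteq N$, let $w(Y)$ be the teaching value after replacing $u_i$ by 0 for every $i\notin Y$, $i\in N$. This removes their rationality constraints and leaves the others unchanged. Thus $w(N)=w$, and $w(\emptyset)$ is the teacher's security value.

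**Theorem 3.**

*(a) The supremum of the long-run average rewards that the teacher can guarantee by repeating a lesson is $w$ against safe opponents. It is $w_1$ against initially safe opponents.*

*(b) For every $\gamma>0$ there is a single strategy with the following guarantee for all $Y\subseteq N$. If the opponents in $Y$ are safe, the teacher's lower limit average reward is almost surely at least $w(Y)-\gamma$, whatever the rest do.*

*Proof.* (a) Conditional on the past, each episode's leaf has a distribution in the polytope of plans. By the martingale law of large numbers, almost surely every limit point of the empirical distribution lies in this polytope. Safety makes every such point IR. The teacher therefore earns at least the lesson's minimum over IR plans.

Conversely, take a minimizing IR plan. Let the opponents follow it using shared lotteries, and let each switch permanently to his security strategy if anyone disobeys. The law of large numbers shows that these algorithms are safe, both when nobody ever disobeys and when somebody does. Together they hold the teacher to the minimum.

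The same argument applies at the root alone. Now use Theorem 1.

(b) Choose lessons $\sigma_Y$ of a common length that guarantee $w(Y)-\gamma/2$ in the corresponding games. Call $Y$ *credible* if $\sigma_Y$ is unused or has so far averaged at least $w(Y)-\gamma$.

In episodes whose index is a perfect square, rotate through the lessons. Call these uses *forced*. In other episodes choose a credible $Y$ with the largest $w(Y)$, or any $Y$ if none is credible.

Suppose the opponents in $Y^*$ are safe. By the argument in (a), $Y^*$ is eventually always credible. So every $Y$ with infinitely many unforced uses has $w(Y)\ge w(Y^*)$, and is credible at all its sufficiently late unforced uses.

Now consider the first $e$ episodes, for large $e$. Each such lesson averaged at least $w(Y^*)-\gamma$ before its last unforced use, and has at most $1+\sqrt e$ uses from then on. All other lessons occupy $O(\sqrt e)$ episodes. Summing proves the claim. □

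## 7 Second Instantiation: Equilibrium Opponents

Now suppose the teacher commits to one long lesson and the opponents play an equilibrium of the game it induces. They may use any correlation device that sends them signals before each round. In an *$\epsilon$-equilibrium*, no opponent can increase his expected total reward by more than $\epsilon T$.

Let $W_T^{\rm eq}(\xi,\epsilon)$ be the supremum over $\xi$-audited lessons of the infimum of $\mathbb E R_0/T$ over devices and $\epsilon$-equilibria.

### 7.1 Formal Properties

**Theorem 4.**

*(a) For every $\gamma>0$ there is $\epsilon_0>0$ such that $W_T^{\rm eq}(\xi,\epsilon)\ge w-\gamma$ for all $\epsilon\le\epsilon_0$, all $\xi\in(0,1]$, and all sufficiently large $T$.*

*(b) If $\epsilon\ge\xi+1/T$, then $W_T^{\rm eq}(\xi,\epsilon)\le w$.*

*Hence the upper and lower limits of $W_T^{\rm eq}(\xi,\epsilon)$ in $T$ both tend to $w$ as $\epsilon\to0$ with $0<\xi<\epsilon$.*

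*Proof.* (a) An opponent can follow his equilibrium strategy until $\tau$ and then use his security strategy. This gains at least $\mathbb E[s_i(\tau)-R_i]$. So every $\epsilon$-equilibrium induces an $\epsilon$-IR plan, and Theorem 1(c) applies.

(b) We implement any IR plan by the usual trigger construction (compare [19]). The device draws a joint action from the plan and shows it to all opponents. If $i$ is the first to disobey, the device privately coordinates the others' punishment strategy against him.

Suppose $i$ first disobeys at node $h$, where the recommendation is $a_N$. Let $a_N'$ be the resulting joint action and $a_0$ the teacher's action. He then expects at most $s_i(h,a_0,a_N')$.

Compare this with $s_i(h,a_0,a_N)$. The current rewards differ by at most 1. The continuation lessons agree unless the round is audited, in which case their security values differ by at most $T$. Therefore
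$$s_i(h,a_0,a_N')\le s_i(h,a_0,a_N)+1+\xi T\le\mathbb E[R_i\mid h,a_0,a_N]+1+\xi T,$$
where the last step uses IR. Averaging over $a_0$ and over the first disobedience, any deviation gains at most $1+\xi T\le\epsilon T$. Thus $W_T^{\rm eq}(\xi,\epsilon)\le W_T\le w$. □

Part (a) covers ordinary Nash and subgame-perfect equilibria, including under perfect monitoring. With two opponents, part (b) needs only a shared lottery and no private signals.

### 7.2 Discussion

Rare audits matter for part (b). Suppose the teacher awards a prize of 1 to one of two opponents in each round. Compliance costs them nothing, and she earns 1 exactly when both comply.

In every lesson $s_1+s_2=T$. If opponent 1 plays his security action while 2 refuses, $s_1$ does not fall in expectation. With the roles reversed it does not rise. A suitable mixture at each node makes both security values martingales. This plan is IR and pays the teacher nothing, so $w=0$.

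With perfect monitoring she can do much better in equilibrium. She awards prizes by a fair coin, except that if exactly one opponent refuses in the first round $\rho$ with a refusal, the other gets all later prizes. The two deviations "always comply" earn in total at least $T+\frac12\mathbb E(T-\rho)^+$. Equilibrium rewards sum to $T$, so $\mathbb E(T-\rho)^+\le4\epsilon T$. She therefore earns at least $1-4\epsilon-1/T$ per round.

## 8 Conclusions and Future Work

Teaching several individually rational opponents has an exact value. It depends on the stage game only through what the teacher can enforce with each possible set of allies. One set of promises is optimal against opponents who check only their overall rewards. Against opponents who check at every position, she can gain by revising her promises, and the number of revisions our algorithm uses cannot be bounded independently of the accuracy.

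Several questions remain. For equilibrium opponents under perfect monitoring we have proved only that $w$ is a lower bound, and Section 7.2 shows that it can be strict. Each $w_k$ is definable over the reals by Carathéodory's theorem, and so is computable for rational payoffs. We have no general rate for $w_k\to w$ and make no claim of computational efficiency. Private messages from the teacher, and unknown opponent payoffs, would both change the problem.

## A Implementation Details

Fix $k$, a ceiling $\mu$, a point $\theta^*\le\mu$, a tolerance $\gamma$ and an audit rate $\xi$. We construct a lesson aimed at $C_k(\mu,\theta^*)$. For $k\ge2$, assume Lemma 3 at level $k-1$.

**Promise.** Let $\nu^*=\mu-\theta^*$ and $I=\{i:\nu_i^*>0\}$. Vectors in $\mathbb R^I$ are extended by zeros.

The function $\nu\mapsto C_k(\mu,\mu-\nu)$ is finite and convex on $\mathbb R_+^I$, and $\nu^*$ is an interior point. So there are $\kappa\in\mathbb R$ and $p\in\mathbb R^I$ with
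$$\kappa+\nu^*\cdot p=C_k(\mu,\theta^*),\tag{4}$$
$$\kappa+\nu\cdot p\le\max\{U,H_{k-1}\}(\mu,\mu-\nu)\quad\text{for all }\nu\in\mathbb R_+^I.\tag{5}$$
Choose $\eta>0$ and $L\ge1$ such that
$$\eta(1+|p|)\le\min\{1,\gamma/3\},\qquad |\nu^*|(2+|\kappa|)/L\le\gamma/3.\tag{6}$$

The weight vector $\nu$ lies in $[0,L]^I$. Let $\bar\nu$ be $\nu$ rounded down to multiples of $\eta$. Call this grid point *playing* if $\kappa+\bar\nu\cdot p\le U(\mu,\mu-\bar\nu)$, and *switching* otherwise. For $k=1$ all grid points are playing.

**Recruit and Charge.** At a playing point let $J=\{i:\bar\nu_i>0\}$ and $\Phi=u_0-(\mu-\bar\nu)\cdot u$. Let $(x_0,x_J)$ attain $V_J(\mu-\bar\nu)$.

Given the opponents' joint action $a$, obtain $a^{(j)}$ by replacing $a_i$ with $x_i$ for all $i\in J$ with $i\le j$. Define
$$b_j(a)=\Phi(x_0,a^{(j)})-\Phi(x_0,a^{(j-1)}),$$
$$f(a)=(u_0-\mu\cdot u)(x_0,a)-\kappa,$$
$$g_i(a)=u_i(x_0,a)-p_i+b_i(a)/\nu_i\qquad(i\in I).$$
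The last term of $g_i$ is omitted for $i\notin J$. For $i\in J$ we have $\nu_i\ge\eta$.

**Switch.** At a switching point, (5) and Lemma 3 with tolerance $\eta$ give, for each remaining length $T'$, a $\xi$-audited lesson $\sigma'$ and a weighting $d'$ of depth at most $k-1$ such that
$$\Lambda'+\bar\nu\cdot s'\ge T'(\kappa+\bar\nu\cdot p-\eta)-B'.\tag{7}$$
Here $\Lambda'=\Lambda(\sigma',d';\mu)$, and $s'$ is the vector of security values at the root of $\sigma'$.

The grid is finite and does not depend on $\xi$. So one constant $B'\ge0$ serves all its points, and the sizes of the weightings $d'$ are bounded independently of $T'$ and $\xi$.

**The lesson.** Let $Q=\lceil T^{2/3}\rceil$. Each step produces a record $(F,G,\omega)$, of which the algorithm uses only $G$.

```
ν ← 0;  q ← Q;  T' ← T
while T' > 0
    if the rounded ν is a playing point
        play x₀;  χ ← 1 if the round is audited, else 0
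        (F,G,ω) ← (qχ/(Qξ)) · (f(a), g(a), 1)
        T' ← T' − 1
    else
        (F,G,ω) ← (1/Q) · (Λ' − T'κ, s'_I − T'p, T')
        with public probability 1/q: play σ' to the end and stop
        q ← q − 1
    ν ← Euclidean projection of ν − T^(−2/3)·G onto [0,L]^I
```

This lesson is $\xi$-audited, since $G=0$ after an unaudited round. Its weighting equals $d'$ within each continuation lesson $\sigma'$ and is zero elsewhere.

## B Supporting Proofs

*Proof of Lemma 1.* (i) Minimizing $\mathbb E R_0$ over the polytope of plans, subject to
$$\mathbb E\big[\mathbf 1[h\text{ visited}]\,(R_i-s_i(h))\big]\ge0,$$
is a feasible and bounded linear program. The constraints at leaves are trivial. Those at chance nodes follow from the constraints at their children. Linear programming duality, with multipliers $d_i(h)$ at play nodes, gives the first claim. Keeping only the root constraints gives the second.

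(ii) Fix $i$. For $y\in(0,K]$, let $\tau_y$ be the first node at which the running sum of $d_i$ reaches $y$, or the leaf if there is none. Since $s_i=R_i$ at leaves,
$$\sum_{h\text{ visited}}d_i(h)(s_i(h)-R_i)=\int_0^K(s_i(\tau_y)-R_i)\,dy.$$
Under an $\epsilon$-IR plan the expectation is at most $K\epsilon T$. Sum over $i$ and use the definition of $\Lambda$. □

*Proof of Lemma 2.* We use induction on the height of the tree, for all $k,\mu,\theta$ at once. A leaf has $T=0$ and $S=0$.

First suppose $d(\mathrm{root})=0$. If the root is a chance node, $S$ is the average of its values on the subtrees, and the claim follows.

If the root is a play node, let $x_0$ be the teacher's mixed action and let $J=\{i:\theta_i<\mu_i\}$. Let each $i\in J$ independently play his security action $x_i$. Let the other opponents play a joint action minimizing $(u_0-\theta\cdot u)(x_0,x_J,\cdot)$. The resulting random profile $a$ satisfies
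$$\mathbb E(u_0-\theta\cdot u)(a)\le U(\mu,\theta).$$

Let $(\sigma^a,d^a)$ be the continuation after $a$. Let $s^a$ be its root security values, counting only the remaining rounds. First-round rewards cancel in every difference $s(h)-R$, so
$$\Lambda(\sigma,d;\mu)\le\mathbb E\big[(u_0-\mu\cdot u)(a)+\Lambda(\sigma^a,d^a;\mu)\big].$$
For $i\in J$, the choice of $x_i$ gives
$$s_i(\mathrm{root})\le\mathbb E[u_i(a)+s_i^a].$$
Multiply these last inequalities by $\mu_i-\theta_i$, which vanishes outside $J$, and add them to the bound on $\Lambda$. By induction,
$$S(\sigma,d;\mu,\theta)\le U(\mu,\theta)+(T-1)C_{k+1}(\mu,\theta)\le T\max\{U,H_k\}(\mu,\theta).$$
This holds for every $\theta\le\mu$, and the left side is affine in $\theta$. It is therefore at most the convex envelope of the right side, which is $T\,C_{k+1}(\mu,\theta)$.

Finally suppose $d(\mathrm{root})\ne0$, so $k\ge1$. Remove the root weight and put $\mu'=\mu+d(\mathrm{root})$. The remaining weighting has depth at most $k-1$. By (3), the case just proved, and (1),
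$$S(\sigma,d;\mu,\theta)\le T\,C_k(\mu',\theta)\le T\,H_k(\mu,\theta)\le T\,C_{k+1}(\mu,\theta).\qquad\square$$

*Proof of Lemma 3.* We use induction on $k$. It suffices to show that the construction in Appendix A satisfies
$$S(\sigma,d;\mu,\theta^*)\ge T\,(C_k(\mu,\theta^*)-\gamma)-B.\tag{8}$$
Indeed, choose $\mu'\ge\mu$ with $C_k(\mu',\theta)\ge H_k(\mu,\theta)-\gamma/2$. Apply (8) at $(\mu',\theta)$ with tolerance $\gamma/2$, and add the weight $\mu'-\mu$ at the root. By (3) this gives the lemma, including the claims about depth, size and support.

The case $T=0$ is trivial. For $T\ge1$ we prove (8) in four steps.

*Step 1: a bound for each record.* At a playing point the charges telescope:
$$\sum_{j\in J}b_j(a)=\Phi(x_0,x_J,a_{N\setminus J})-\Phi(x_0,a).$$
Hence, for every $a$,
$$f(a)+\nu\cdot g(a)=\big[\Phi(x_0,x_J,a_{N\setminus J})-\kappa-\bar\nu\cdot p\big]+(\nu-\bar\nu)\cdot(u(x_0,a)-p).$$
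The bracket is nonnegative because the point is playing. The last term is at least $-\eta|p|$. Thus $F+\nu\cdot G\ge-\eta|p|\,\omega$.

At a switching point, (7) and $s'\ge0$ give
$$F+\nu\cdot G\ge-\eta(1+|p|)\,\omega-B'/Q.$$
In both cases, using (2) for the second,
$$F\le(1+|\kappa|)\,\omega.\tag{9}$$

*Step 2: summing the records.* Given a plan, define the *unswitched run* by forcing every switching lottery to come out "no." It ends when $T'=0$ or $q=0$. All sums of records below are over this run.

There are at most $T$ playing steps. In each, $\|G\|_2$ is bounded independently of $T$, because $|b_i|\le1+|\mu|+nL$ and $\nu_i\ge\eta$ on $J$. There are at most $Q$ switching steps, each with $\|G\|_2=O(T/Q)$. Hence $\sum\|G\|_2^2=O(T^{4/3})$.

Let $\alpha=T^{-2/3}$. For any $z\in[0,L]^I$, the update from $\nu$ to $\nu^+$ satisfies
$$\|\nu^+-z\|_2^2\le\|\nu-z\|_2^2-2\alpha(\nu-z)\cdot G+\alpha^2\|G\|_2^2.$$
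Summing gives $\sum(\nu-z)\cdot G\le cT^{2/3}$, with $c$ independent of $T$, $z$ and the run. With Step 1, every unswitched run therefore satisfies
$$\sum(F+z\cdot G)\ge-\eta(1+|p|)\sum\omega-D_T,\qquad D_T=B'+cT^{2/3}.\tag{10}$$

*Step 3: the teacher's guarantee.* Consider a step of the unswitched run with counter $q$. Its probability in the real run is its probability in the unswitched run multiplied by
$$\prod_{l=q+1}^Q(1-1/l)=q/Q.$$
For reaching a switching step and switching there, the factor is $1/Q$. These are the factors in the records. The additional factor $\chi/\xi$ has mean 1 and is independent of the current actions.

It follows that $\mathbb E\sum\omega$ is the expected number of real rounds, which is $T$.

After a switch, the continuation contributes at least $\Lambda'$ in expectation to the objective defining $\Lambda$. So for every plan, that objective has expectation at least $T\kappa+\mathbb E\sum F$. Taking $z=0$ in (10) and using (6),
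$$\Lambda(\sigma,d;\mu)\ge T\kappa-\gamma T/3-D_T.\tag{11}$$

*Step 4: the opponents' guarantees.* Fix $i\in I$. Before a switch, let $i$ play $x_i$ with fresh randomness whenever $i\in J$, and any fixed action otherwise. After a switch, let him use his security strategy.

The profiles $a^{(i)}$ and $a^{(i-1)}$ differ only in coordinate $i$. Therefore $b_i$ has conditional mean zero, whatever the others do. The accounting of Step 3 gives
$$\mathbb E R_i\ge Tp_i+\mathbb E\sum G_i.$$
In (10), take $z_i=L$ and all other coordinates zero. By (9) and (6),
$$L\,\mathbb E\sum G_i\ge-(2+|\kappa|)T-D_T.$$
This holds against every behavior of the others, so
$$s_i(\mathrm{root})\ge Tp_i-(2+|\kappa|)T/L-D_T.\tag{12}$$

Multiply (12) by $\nu_i^*$, sum over $I$, and add (11). By (4) and (6),
$$S(\sigma,d;\mu,\theta^*)\ge T\,(C_k(\mu,\theta^*)-2\gamma/3)-(1+|\nu^*|)D_T.$$
Since $D_T=o(T)$, the last term is at most $\gamma T/3+B$ for a constant $B$. This proves (8). □

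## C Proof for the Rivals Game

Put $\delta=\theta_1-\theta_2$, so that $u_0-\theta\cdot u=u_0-\delta u_1$. We first bound the coalition values.

- We have $V_N\le1+|\delta|$.
- We have $V_\emptyset=-|\delta|$, since both opponents can refuse while exactly one gives.
- We have $V_{\{1\}}\ge\min\{1-\delta/2,\,1-\delta\}$, since the teacher can favor opponent 1 and he can comply.
- For $\delta\le0$ we have $V_{\{1\}}\le1-\delta/2$, since opponent 2 can refuse and keep, forcing $u_1\le1/2$.
- For $\delta\ge0$ we have $V_{\{1\}}\le\max\{1-\delta,0\}$. If opponent 2 refuses and gives, then either $(u_0,u_1)=(1,1)$, or $u_0=0$ and $u_1\ge0$.

The bounds for $V_{\{2\}}$ are symmetric.

Let $c_k=1-3^{1-k}$. We prove by induction that
$$H_k(\mu,\theta)=c_k+|\delta|/2.$$
For $k\ge2$, put $r=c_k-c_{k-1}$. Then $r=2(1-c_k)$ and $1-r=c_{k-1}+r/2$.

*Lower bound.* By raising the ceiling we can give $\mu_1'-\mu_2'$ any value. For $k=1$, make it zero. Opponent 1 is then an ally whenever $\delta<0$, and opponent 2 whenever $\delta>0$. So $U\ge|\delta|/2$ everywhere, and the same holds for its convex envelope.

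For $k\ge2$, make $\mu_1'-\mu_2'=r$. If $\delta<r$, then $\theta_1<\mu_1'$, so $U\ge V_{\{1\}}\ge c_k-\delta/2$. If $\delta\ge r$, then $H_{k-1}=c_{k-1}+\delta/2\ge c_k-\delta/2$. Hence $H_k\ge c_k-\delta/2$. Symmetry gives the other sign.

*Upper bound.* Fix $\mu$. Along any ray in direction $(-1,-1)$, the quantity $\delta$ is constant, and $C_k$ is convex and bounded above. So $C_k$ is nonincreasing along the ray. It therefore suffices to bound $C_k$ on the boundary of $\{\theta\le\mu\}$.

By symmetry, consider the edge $\theta_2=\mu_2$, parametrized by $\delta\le\beta=\mu_1-\mu_2$. Write $\phi(\delta)$ for $C_k$ on this edge. For $\delta\le0$ we have $\phi(\delta)\le1-\delta/2$. The convex function $\phi(\delta)+\delta/2$ is thus bounded above as $\delta\to-\infty$, and so is nondecreasing.

For $k=1$ this gives
$$\phi(\delta)\le-|\beta|+(\beta-\delta)/2\le|\delta|/2.$$

For $k\ge2$, the bounds on $V_\emptyset$ and $V_{\{1\}}$ give $\phi(\delta)\le c_{k-1}+|\delta|/2$ at $\delta=\beta$ and whenever $r\le\delta\le\beta$. For every other $\delta$, put $\delta'=\min\{\beta,r\}\ge\delta$. Then
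$$\phi(\delta)\le\phi(\delta')+\frac{\delta'-\delta}{2}\le c_{k-1}+\max\{\delta',0\}-\frac\delta2\le c_k+\frac{|\delta|}{2}.$$
These bounds hold for every ceiling, so they also bound $H_k$. Setting $\mu=\theta=0$ proves Proposition 2. □
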